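# The Clipped Lovász Hinge: Optimal Learning Rates for Submodular Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $p$ binary predictions are scored jointly and each has its own classifier, must the training sample pay for one classifier or for all $p$? We answer this for every increasing submodular loss. With $n$ examples and classifiers of complexity $d$, the optimal rate is the multilinear extension of the loss at $d/n$. No learner improves on it by more than a constant factor, even without noise. One pass of clipped subgradient descent on the Lovász hinge attains it under arbitrary noise, relative to $2+\epsilon$ times the best risk in the class. We prove that the factor two is a threshold for all learners. For losses bounded by a multiple of the normalized Hamming loss, $O(d)$ examples suffice for factor two, every smaller factor can require $p^{\Omega(1)}d$, and factor one can require $\Omega(pd)$. Exact minimization of the empirical loss can require $\Omega(p)$ examples to reach any constant factor.

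## 1 Introduction

Yu and Blaschko [1] introduced the Lovász hinge to make learning with submodular losses computationally feasible. In their model each label has its own linear classifier, and the classifiers interact only through the loss. The loss therefore also determines how much data is needed. Under the normalized Hamming loss, $p$ classifiers cost no more examples than one. Under the subset 0-1 loss they cost $p$ times as many. The losses in [1] lie between these extremes, and we ask which property of a loss fixes its position.

Existing theory does not settle this. Raman, Subedi and Tewari [3] show that a multi-output class is learnable exactly when its coordinates are, and leave efficient and optimal learners open. Quantitative bounds [4]–[7] summarize the loss by Lipschitz-type constants, which can lose polynomial factors in $p$. Work on direct sums [8], [9] concerns the subset 0-1 loss. Finocchiaro, Frongillo and Nueve [2] show that the Lovász hinge of a label-independent loss is inconsistent unless the loss is modular. This suggests that the hinge gives up statistical quality in exchange for speed.

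In this work, we determine the rate for each loss separately and show that a clipped Lovász hinge attains it. The guarantee carries a factor two, because the hinge equals twice the loss on binary predictions. We then prove that no learner, however much computation it uses, can guarantee a smaller factor at this rate. To our knowledge, neither the rate nor the threshold was known.

Our proofs build on several earlier ideas. The rate combines a correlation gap inequality [10], [11], the potential analysis of online learning [12], and the lower bound construction of [13]. For the threshold, we extend the method of Balcan and Harvey [14] for lowering a submodular function on many nearly disjoint sets. We apply it to a polynomial protocol known from private information retrieval [15], [16]. Briët, Dvir and Gopi [17] earlier related such codes to failures of uniform convergence. Related phenomena are the gap between gradient methods and empirical risk minimization in convex optimization [19], [20], and the optimal factor two in density estimation [21].

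Section 2 sets up the problem and Section 3 reviews existing bounds. In Section 4 we introduce the clipped hinge and prove matching bounds. Section 5 treats the Jaccard loss, and Section 6 shows that the factor two cannot be improved.

## 2 Submodular Loss Functions

Let $V=[p]=\{1,\dots,p\}$. An example consists of inputs $x=(x^1,\dots,x^p)$ and labels $y\in\{-1,+1\}^p$. We write $\odot$ for the coordinatewise product, and $\mu(A)$ for the sum of the entries of a vector $\mu$ over $A$.

**Definition 1.** A *loss* is an increasing set function $l$ on $V$ with $l(\emptyset)=0$ and $l(A)+l(B)\ge l(A\cup B)+l(A\cap B)$. It scores a prediction by $\Delta(y,\tilde y)=l(\{j: y^j\ne\tilde y^j\})$.

The risk of a predictor $f$ is $\mathcal R(f)=\mathbb E\,\Delta(y,f(x))$. Label $j$ has a class $H_j$ of binary classifiers of $x^j$. We put $H=\prod_jH_j$ and $\mathcal R^*=\inf_{h\in H}\mathcal R(h)$. A *learner* maps $n$ i.i.d. examples to a predictor $\hat f$, possibly at random. It is *proper* if always $\hat f\in H$. The usual measurability conditions are assumed.

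**Definition 2.** For $\alpha\ge1$, the minimax excess risk at factor $\alpha$ is
$$\mathcal E_\alpha(n)=\inf_{\text{learners}}\ \sup_{\text{distributions}}\big(\mathbb E\,\mathcal R(\hat f)-\alpha\mathcal R^*\big).$$

### 2.1 The Lovász hinge

Given $s\in\mathbb R^p$, let $\pi$ sort it in decreasing order. The *greedy vector* of $s$ is
$$\mu^{\pi_j}=l(\{\pi_1,\dots,\pi_j\})-l(\{\pi_1,\dots,\pi_{j-1}\})\ge0,$$
and the Lovász extension is $\hat l(s)=\langle\mu,s\rangle$. We use two standard facts [22, Section 3.2]. First, $\mu(A)\le l(A)$ for all $A$, with equality on prefixes of $\pi$. Second, $\langle\mu,s'\rangle\le\hat l(s')$ for all $s'$.

The Lovász hinge [1] of a score vector $g$ is
$$\mathbf L\Delta(y,g)=\hat l\big((1-g\odot y)_+\big).$$
We denote its expectation by $\mathcal R_{\mathbf L}$. For binary $h$ we have $\mathcal R_{\mathbf L}(h)=2\mathcal R(h)$.

### 2.2 The multilinear extension

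**Definition 3** ([10]). For $\delta\in[0,1]^p$, let $Z\subseteq V$ contain each $j$ independently with probability $\delta_j$. The *multilinear extension* of $l$ is $F(\delta)=\mathbb E\,l(Z)$.

The following facts are standard in the study of the correlation gap [10], [11].

**Lemma 1.** *Let $c_j=l(Z\cup\{j\})-l(Z)$. Then:*

1. *$l(A)\le l(Z)+c(A)$ for every $A$;*
2. *$\sum_j\delta_j\,\mathbb E c_j\le F(\delta)$;*
3. *$F(t\delta)\ge tF(\delta)$ for $t\in[0,1]$;*
4. *every random set $A$ with $\Pr(j\in A)\le\delta_j$ for all $j$ has $\mathbb E\,l(A)\le2F(\delta)$.*

*Proof.* Part 1 follows from $l(A)\le l(Z\cup A)$ and diminishing returns. With $Z_{<j}=Z\cap[j-1]$, telescoping gives
$$F(\delta)=\sum_j\delta_j\,\mathbb E\big[l(Z_{<j}\cup\{j\})-l(Z_{<j})\big].$$
Each bracket is at least $c_j$, which gives part 2. Thinning $Z$ can only increase the brackets, which gives part 3. For part 4, take expectations in part 1 with $Z$ independent of $A$, and apply part 2. ∎

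## 3 Existing Bounds

Suppose $l\le1$ and $\ln|H_j|\le d$. By Hoeffding's maximal inequality, minimizing the empirical loss over $H$ gives
$$\mathcal E_1(n)\le\sqrt{pd/(2n)}.\tag{1}$$

For linear classifiers of squared norm at most $d$ each, vector contraction [4], [5] and the usual analysis of stochastic gradient descent give bounds of order at least $\Lambda\sqrt{pd/n}$. Here $\Lambda$ is a Lipschitz constant of the hinge, so $\Lambda\ge\max_jl(\{j\})$.

Consider $l(A)=(|A|/p)^\gamma$ with $0<\gamma<1/2$. These bounds are vacuous until $n$ is of order $p^{1-2\gamma}d$. The rate obtained below is at most $(d/n)^\gamma$, for every $p$.

## 4 Clipped Lovász Hinge

### 4.1 Algorithm

Each label $j$ has a set $G_j$ of score functions, of *complexity* $d_j$, in one of two models. The algorithm keeps for each label a list $v$ of pairs $(a_i,z_i)$, each consisting of a real weight and an input. The list defines a score function $u_v$ and a potential $\Phi(v)$.

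- **Linear model.** Inputs lie in the unit ball of a Hilbert space, and $G_j=\{\langle w,\cdot\rangle:\|w\|^2\le d_j\}$. With $w_v=\sum_ia_iz_i$, put $u_v=\langle w_v,\cdot\rangle$ and $\Phi(v)=\|w_v\|^2/2$.
- **Finite model.** $G_j$ consists of at most $e^{d_j}$ functions with values in $[-1,1]$. Give $g\in G_j$ the weight $\exp\sum_ia_ig(z_i)$. Let $u_v$ be the weighted mean of $G_j$, and $\Phi(v)$ the logarithm of the average weight.

In both models the empty list has potential zero, and
$$\Phi(v,(a,z))\le\Phi(v)+a\,u_v(z)+\frac{a^2}2,\qquad \Phi(v)\ge\sum_ia_ig(z_i)-d_j\quad(g\in G_j).\tag{2}$$
In the finite model the first inequality is Hoeffding's lemma. The other cases are immediate.

**Algorithm 1** (clipped Lovász hinge). The parameters are $\eta\in(0,1)$ and clipping levels $c_1,\dots,c_p\ge0$. Start with empty lists $v_1,\dots,v_p$. For $t=1,\dots,n$:

1. Set $g_t^j=u_{v_j}/(1-\eta)$ and $s_t=1-g_t(x_t)\odot y_t$.
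2. Compute the greedy vector $\mu_t$ of $s_t$.
3. Set $\nu_t^j=\min\{\mu_t^j,c_j\}$ if $s_t^j>0$, and $\nu_t^j=0$ otherwise.
4. For each $j$ with $\nu_t^j>0$, append $(2\eta\,y_t^j\nu_t^j/c_j,\ x_t^j)$ to $v_j$.

Return $\hat f=\operatorname{sign}(g_T)$, with $T$ uniform in $[n]$.

In the linear model this is subgradient descent on the hinge, with clipping and a separate step size for each label. Apart from scoring and updating the classifiers, a round takes $O(p\log p)$ time and $p$ calls to $l$, as in [1].

### 4.2 Upper bound

The first result allows the loss $l_y$ to depend on the ground truth $y$.

**Proposition 1.** *Suppose $l_y(A)\le c_0+c(A)$ for all $y$ and $A$. For every sequence of examples and every $g\in G=\prod_jG_j$,*
$$\sum_t\Delta(y_t,\operatorname{sign}g_t(x_t))\le nc_0+\frac1{1-\eta}\Big(\sum_t\mathbf L\Delta(y_t,g(x_t))+\frac1{2\eta}\sum_{j=1}^pc_jd_j\Big).$$

*Proof.* Put $\bar s_t=1-g(x_t)\odot y_t$. Fix $j$ with $c_j>0$ and let $b_t=2\eta\nu_t^j/c_j\in[0,2\eta]$. Since $b_t^2/2\le\eta b_t$, the inequalities (2) give
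$$\sum_tb_t(1-\bar s_t^j)-d_j\le\sum_tb_t\big((1-\eta)(1-s_t^j)+\eta\big).$$
Rearranging and multiplying by $c_j/(2\eta)$,
$$(1-\eta)\sum_t\nu_t^js_t^j\le\sum_t\nu_t^j\bar s_t^j+\frac{c_jd_j}{2\eta}.\tag{3}$$
This also holds when $c_j=0$. We sum (3) over $j$, and on the right use
$$\langle\nu_t,\bar s_t\rangle\le\langle\mu_t,(\bar s_t)_+\rangle\le\mathbf L\Delta(y_t,g(x_t)).$$

It remains to bound the loss in round $t$ by $c_0+\langle\nu_t,s_t\rangle$. The set $M=\{j:s_t^j\ge1\}$ contains every mistake and is a prefix of the sorted order. So the loss is at most $l_{y_t}(M)=\mu_t(M)$. For $A=\{j\in M:\mu_t^j>c_j\}$,
$$\mu_t(M)-\nu_t(M)=\mu_t(A)-c(A)\le l_{y_t}(A)-c(A)\le c_0.$$
Finally, $\nu_t(M)\le\langle\nu_t,s_t\rangle$. ∎

For the rest of this section, put $\delta_j=\min\{1,d_j/n\}$.

**Proposition 2.** *Draw one set $Z$ as in Definition 3, and run Algorithm 1 with $c_j=l(Z\cup\{j\})-l(Z)$. For every loss and every distribution,*
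$$\mathbb E\,\mathcal R(\hat f)\le\frac1{1-\eta}\Big(\inf_{g\in G}\mathcal R_{\mathbf L}(g)+\frac{F(\delta)}\eta\Big).$$

*Proof.* By Lemma 1, Proposition 1 applies with $c_0=l(Z)$. Divide by $n$ and take expectations. Since $g_t$ is independent of example $t$, the left side becomes $\mathbb E\,\mathcal R(\hat f)$.

We have $\mathbb Ec_0=F(\delta)$. Also $c_j=0$ whenever $\delta_j=1$, so $\mathbb E\sum_jc_jd_j/n\le F(\delta)$ by Lemma 1. The claim follows from $1+\frac1{2\eta(1-\eta)}\le\frac1{\eta(1-\eta)}$. ∎

**Corollary 1.** *If $\ln|H_j|\le d_j$ for all $j$, then*
$$\mathcal E_\alpha(n)\le\frac{\alpha^2}{2(\alpha-2)}\,F(\delta)\qquad(\alpha>2).$$
*If also $l\le1$, then $\mathcal E_2(n)\le2\sqrt{F(\delta)}$.*

*Proof.* Take $G=H$. For the first claim set $\eta=1-2/\alpha$. For the second, Proposition 2 and $\mathcal R\le1$ give $\mathbb E\,\mathcal R(\hat f)\le2\mathcal R^*+\eta+F(\delta)/\eta$. Minimize over $\eta$. ∎

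**Corollary 2.** *Let $H_j$ have VC dimension $d_j\in[1,n]$, and let $\delta'_j=\min\{1,\delta_j\ln(e/\delta_j)\}$. Then $\mathcal E_\alpha(2n)=O_\alpha(F(\delta'))$ for $\alpha>2$. If some $h\in H$ labels the data correctly, $n$ examples suffice for expected risk $2F(\delta)$.*

*Proof.* Let $G_j$ contain one member of $H_j$ for each labelling that $H_j$ induces on the first $n$ inputs. Sauer's lemma gives $\ln|G_j|\le d_j\ln(en/d_j)$.

Fix $h\in H$, and let $h'\in G$ agree with it on those inputs. By the classical bound for consistent hypotheses [23], their $j$th coordinates differ on a new input with probability $O(\delta'_j)$. Subadditivity and parts 3 and 4 of Lemma 1 give $\mathbb E\,\mathcal R(h')\le\mathcal R(h)+O(F(\delta'))$. Now apply Corollary 1 to $G$ and the remaining $n$ examples.

For the last claim, use the one-inclusion predictor on each label. It errs with probability at most $d_j/(n+1)$ [24], so part 4 of Lemma 1 applies. ∎

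### 4.3 Lower bound

**Proposition 3.** *Suppose each $H_j$ shatters $d_j+1$ points, with $d_j\ge1$. For every loss and every learner, there is a distribution labelled by a member of $H$ on which $\mathbb E\,\mathcal R(\hat f)\ge F(\delta)/8$.*

*Proof.* We use the construction of [13] independently for each label. Call the shattered points $z_0,\dots,z_{d_j}$. Let $x^j$ equal each $z_i$ with $i\ge1$ with probability $\delta_j/(2d_j)\le1/(2n)$, and equal $z_0$ otherwise. Label $z_0$ by $-1$ and the other points by independent fair signs.

For a test example, let $U$ be the set of $j$ such that $x^j\ne z_0$ and $x^j$ did not occur in coordinate $j$ of the sample. The events $j\in U$ are independent and have probability at least $\delta_j/4$.

Given the sample and the test input, the labels in $U$ are independent fair signs. The mistakes therefore include a uniformly random subset of $U$. Averaged over targets, the expected risk is at least $F(\delta/8)\ge F(\delta)/8$. ∎

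By Lemma 1, scaling all $d_j$ by a constant changes $F(\delta)$ by at most that constant. Hence Propositions 2 and 3 match up to constants for every loss, in both models. In the finite model, take all binary functions on $d_j+1$ points. In the linear model, take $\pm1$ weights on $d_j+1$ orthonormal inputs, so that the target has zero hinge risk. For arbitrary classes of VC dimension at least two, Corollary 2 is tight up to its logarithm.

For a common complexity $d\le n$, the rates below follow, up to constants, from the binomial law of $\lvert Z\rvert$.

| $l(A)$ | $F(\delta)$ |
|---|---|
| $\lvert A\rvert/p$ | $d/n$ |
| $(\lvert A\rvert/p)^\gamma$, $0<\gamma<1$ | $\min\{(d/n)^\gamma,\ p^{1-\gamma}d/n\}$ |
| $\min\{1,\lvert A\rvert/k\}$, $1\le k\le p$ | $\min\{1,\ pd/(kn)\}$ |
| $1-e^{-\lvert A\rvert}$, or subset 0-1 | $\min\{1,\ pd/n\}$ |

## 5 Jaccard Loss

Let $P_y$ be the set of positive labels. The Jaccard loss is $l_y(A)=|A|/|P_y\cup A|$, which is increasing and submodular [1]. Its rate depends on the fraction of positive labels.

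**Proposition 4.** *Let all $d_j=d$, and consider distributions with $|P_y|\ge k$ almost surely, where $1\le k\le p/2$. Algorithm 1 with $c_j=1/k$ satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le\frac1{1-\eta}\Big(\inf_{g\in G}\mathcal R_{\mathbf L}(g)+\frac{pd}{2\eta kn}\Big).$$
*If each $H_j$ shatters $d+1$ points, every learner has expected risk at least $\frac1{40}\min\{1,pd/(kn)\}$ on some such distribution labelled by a member of $H$.*

*Proof.* Since $l_y(A)\le|A|/k$, Proposition 1 applies with $c_0=0$.

For the lower bound, hold $k$ labels at $+1$. On the others, use the construction of Proposition 3 with $\delta_j=\kappa:=\min\{d/n,k/p\}$. Let $W$ be the set of these labels with $x^j\ne z_0$, and let $A$ be the set of mistakes within $U\subseteq W$. The loss is at least $|A|/(k+|W|)$.

Each of the $p-k$ labels lies in $A$ with probability at least $\kappa/8$, independently of $W\setminus\{j\}$. Also $\mathbb E|W|\le k/2$. By Jensen's inequality, the expected loss is at least
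$$\frac p2\cdot\frac{\kappa/8}{k+1+k/2}\ge\frac{p\kappa}{40k}.\qquad∎$$

## 6 The Factor Two

Call a loss *$C$-dominated* if $l(A)\le\min\{1,C|A|/p\}$ for all $A$. For such a loss and $\ln|H_j|\le d$, Corollary 1 gives
$$\mathcal E_2(n)\le2\sqrt{Cd/n},\tag{4}$$
whatever the number of labels. We show that no bound of this kind holds below factor two, or at any factor for proper learners. All losses in this section are label-independent and known to the learner.

### 6.1 Two lemmas

In each construction, an example depends on only one entry of a hidden table.

**Lemma 2.** *Let $D_{k,a}$ be distributions indexed by $K$ positions $k$ and by symbols $a$ in a finite set $\Sigma$. For a table $\tau\in\Sigma^K$, put $D_\tau=\frac1K\sum_kD_{k,\tau_k}$. Suppose that for every $k$, every predictor the learner can return has risk at least $\beta$ under $D_{k,a}$ on average over $a$. Then for some $\tau$, its expected risk under $D_\tau$ is at least $(1-n/K)\beta$.*

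*Proof.* Choose $\tau$ uniformly. With probability at least $1-n/K$, no training example is drawn from position $k$. Given this event, $\tau_k$ is uniform and independent of $\hat f$. Average over $k$. ∎

The next lemma joins many losses on nearly disjoint sets into one loss. The case of one block per set is close to the construction of [14].

**Lemma 3.** *Let $\lambda\ge1$, $0<\epsilon\le1$, $N=\lceil3\lambda/\epsilon\rceil$ and $\zeta=\epsilon/(\lambda N^2)$. Let $m(A)$ be a positive multiple of $|A|$. Let $(V_s)$ be a finite family of subsets of $V$ with $m(V_s)\le1$ and $m(V_s\cap V_{s'})\le\zeta$ for $s\ne s'$. Partition each $V_s$ into blocks, and put*
$$\phi_s(A)=\sum_{\text{blocks }X\text{ of }V_s}\min\{m(X),\lambda m(A\cap X)\}.$$
*Then there is a loss $l$ such that:*

1. *$\phi_s(A)\le l(A)\le\min\{1,\lambda m(A)\}$ for all $s$ and $A$;*
2. *$l(A)\le\phi_s(A)+\epsilon$ for $A\subseteq V_s$;*
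3. *$l(A)\ge\min\{1,\ \lambda m(A)-\lambda N\max_sm(A\cap V_s)\}$ for all $A$.*

*Proof.* The function
$$\xi_s(B)=\lambda m(B\cap V_s)-\phi_s(B)=\sum_X\big(\lambda m(B\cap X)-m(X)\big)_+$$
is non-negative, increasing and supermodular. An increasing convex function of it is again supermodular. Hence
$$\rho(B)=\lambda m(B)-\sum_s(\xi_s(B)-\epsilon)_+$$
is submodular.

Fix $B$ with $m(B)\le2$, and let $I=\{s:\xi_s(B)>\epsilon\}$. For a set $J$ of at most $N$ indices, write $V_J=\bigcup_{s\in J}V_s$. Bonferroni's inequality gives
$$\sum_{s\in J}m(B\cap V_s)\le m(B\cap V_J)+\epsilon/\lambda\le3.\tag{5}$$
Each $s\in I$ has $m(B\cap V_s)>\epsilon/\lambda$, so $|I|<N$.

For any index $s_0$ and $J=I\cup\{s_0\}$, we claim that
$$\rho(B)\ge\sum_{s\in J}\phi_s(B)+\lambda m(B\setminus V_J)\ge m(B).\tag{6}$$
If $I=\emptyset$, the first inequality follows from $\rho(B)=\lambda m(B)$. Otherwise $\rho(B)\ge\lambda m(B)-\sum_{s\in J}\xi_s(B)+\epsilon$, and it follows from (5). The second inequality holds because $\phi_s(B)\ge m(B\cap V_s)$.

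Now define
$$l(A)=\min\big(\{1\}\cup\{\rho(B):B\supseteq A,\ m(B)\le1\}\big).$$
This function is increasing, and $l(\emptyset)=0$. By (6), $\rho(B)>1$ when $1<m(B)\le2$. So $l(A)\le\rho(B)$ for every $B\supseteq A$ with $m(B)\le2$.

To check submodularity, take sets $A$ and $A'$. If either has value 1, the inequality follows from monotonicity and $l\le1$. Otherwise their values are attained at sets $B$ and $B'$ with $m(B\cup B')\le2$, and
$$l(A\cup A')+l(A\cap A')\le\rho(B\cup B')+\rho(B\cap B')\le\rho(B)+\rho(B')=l(A)+l(A').$$

The upper bounds follow by taking $B=A$ when $m(A)\le1$, and part 1 needs only $l\le1$ otherwise. The lower bounds follow from (6) and $\phi_s\le1$. ∎

### 6.2 Every factor below two

**Proposition 5.** *For every $\alpha\in[1,2)$ there are $c,C>0$ with the following property. For infinitely many $p$, there are a $C$-dominated loss, an integer $d$, and classes with $\ln|H_j|\le d$, such that $\mathcal E_\alpha(n)\ge c$ for all $n\le p^cd$.*

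*Proof.* Choose an integer $r\ge1$ with $\epsilon:=2^{-r-1}\le(2-\alpha)/10$. Take $\lambda=4$, take $\zeta$ from Lemma 3, and let $Q=\lceil2/\zeta\rceil$.

*The code.* We use the polynomial splitting of [15], [16]. For a large integer $k$, let $t=6k+2$. The table positions are the $K=\binom t{2k+1}$ subsets $s\subseteq[t]$ of size $2k+1$, viewed also as vectors in $\mathbb F_2^t$. Let $d_0=\sum_{i\le k}\binom ti$. Since $\binom t{i+1}\ge2\binom ti$ for $i\le2k$, we have $K\ge2^kd_0$.

For $v\in\mathbb F_2^t$, write $v^A=\prod_{i\in A}v_i$. Given a table of bits $(\sigma_s)$, define vectors in $\mathbb F_2^{d_0}$ by
$$\psi(v)=(v^A)_{|A|\le k},\qquad\theta_\sigma(v)=\Big(\sum_{s\supseteq A}\sigma_sv^{s\setminus A}\Big)_{|A|\le k}.$$
In the expansion $(v+v')^s=\sum_{A\subseteq s}v'^Av^{s\setminus A}$, exactly one of $A$ and $s\setminus A$ has size at most $k$. Hence
$$\sum_s\sigma_s(v+v')^s=\langle\theta_\sigma(v),\psi(v')\rangle+\langle\theta_\sigma(v'),\psi(v)\rangle.$$
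When $v+v'$ is a position, only its own monomial survives on the left. Thus, for all $v$ and $s$,
$$\langle\theta_\sigma(v),\psi(v+s)\rangle+\langle\theta_\sigma(v+s),\psi(v)\rangle=\sigma_s.\tag{7}$$

*The loss.* Let $M=Q^2t$. Choose words $\omega_s\in[Q]^M$, any two of which agree in at most $2M/Q$ places. Such words exist, since a random pair fails with probability at most $e^{-2t}<K^{-2}$ by Hoeffding's inequality. Put
$$V=(\mathbb F_2^t)^r\times[M]\times[Q],\qquad V_s=\{(v_1,\dots,v_r,i,\omega_s(i))\},\qquad m(A)=Q|A|/p.$$
Then $m(V_s)=1$ and $m(V_s\cap V_{s'})\le\zeta$. Partition $V_s$ into the blocks
$$\{(v_1+b_1s,\dots,v_r+b_rs,i,\omega_s(i)):b\in\mathbb F_2^r\}.$$
Fix a base point in each block, so that its elements are indexed by $b$. Lemma 3 gives a $4Q$-dominated loss $l$.

*The distributions.* Let $d=rd_0$, and let every $H_j$ consist of the parities $z\mapsto(-1)^{\langle\theta,z\rangle}$ on $\mathbb F_2^d$. For $a\in\Sigma=\mathbb F_2^r$, define $D_{s,a}$ as follows. Outside $V_s$, set $x^j=0$ and $y^j=+1$. For $j=(v_1,\dots,v_r,\cdot,\cdot)\in V_s$, set
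$$x^j=(\psi(v_1+s),\dots,\psi(v_r+s)).$$
On each block the labels are $\pm(-1)^{\langle a,b\rangle}$, with one fair sign shared by all blocks.

*The best risk.* A table $\tau$ consists of $r$ bit tables $\sigma_1,\dots,\sigma_r$. Give label $(v_1,\dots,v_r,\cdot,\cdot)$ the parity with coefficients $(\theta_{\sigma_1}(v_1),\dots,\theta_{\sigma_r}(v_r))$. By (7), on each block of $V_s$ this hypothesis predicts $(-1)^{\langle\tau_s,b\rangle}$ times a sign depending on the block. Each block is therefore entirely right or entirely wrong, with equal probability. There are no mistakes outside $V_s$. Part 2 of Lemma 3 gives $\mathcal R^*\le\frac12+\epsilon$.

*The learner's risk.* Fix $s$ and any prediction, and let $a$ be uniform. On each block there are $2^{r+1}$ equally likely label patterns, and any two differ on at least half the block. At most one of them differs from the prediction on less than a quarter of it. Since $\lambda=4$, the expected value of $\phi_s$ on the mistakes is at least $1-\epsilon$, and so is that of $l$.

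For $n\le\epsilon K$, Lemma 2 now gives
$$\mathcal E_\alpha(n)\ge(1-\epsilon)^2-\alpha\left(\tfrac12+\epsilon\right)\ge\tfrac{2-\alpha}2-4\epsilon\ge\epsilon.$$
Finally, $p=Q^3t\,2^{r(6k+2)}$. So $\epsilon K\ge(\epsilon2^k/r)\,d\ge p^{1/(7r)}d$ for all large $k$. ∎

### 6.3 Factors close to one

Near factor one, the sample size $pd$ in (1) is necessary, even for linear classifiers on orthonormal inputs. The loss below hides many copies of a quadratic perturbation of the kind used in [18].

**Proposition 6.** *For every $\alpha\in[1,12/11)$ there is $c>0$ such that, for all large $p$, some 2-dominated loss has the following property. For every $d$, if each $H_j$ consists of all binary functions on $[d]$, then $\mathcal E_\alpha(n)\ge c$ for all $n\le cpd$.*

*Proof.* In this proof inner products are divided by $p$. Choose an integer $L$ such that $\epsilon=1/L$ satisfies $4\epsilon\le\frac34-\frac{11}{16}\alpha$.

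Take sign vectors $y_{k,a}$ for $k\in[K]$, $a\in[L]$, and $\theta_\tau$ for $\tau\in[L]^K$. We require every coordinatewise product of one to six distinct vectors to have mean in $[-\epsilon,\epsilon]$. By Hoeffding's inequality and a union bound, random vectors achieve this for some $K=\Omega_\epsilon(p)$.

Put $\kappa=(1+\epsilon)/2$ and $S(t)=\operatorname{sign}(t)(|t|-\kappa)_+$. If sign vectors $z,z'$ satisfy $|\langle z,z'\rangle|\le\epsilon$, then for $u\in[-1,1]^p$,
$$|\langle z,u\rangle|+|\langle z',u\rangle|\le\max_\pm\|z\pm z'\|_1/p\le2\kappa.\tag{8}$$
So at most one of $S(\langle z,u\rangle)$ and $S(\langle z',u\rangle)$ is non-zero.

Let $z$ range over the vectors $\theta_\tau\odot y_{k,\tau_k}$. For $b\in[0,1]^p$ with mean $\bar b$, define
$$\Psi(b)=2\bar b-\bar b^2-\tfrac14\sum_zS(\langle z,1-2b\rangle)^2.$$
Then
$$p\,\partial_j\Psi(b)=2(1-\bar b)+\sum_zz^jS(\langle z,1-2b\rangle).$$
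In any coordinate of $b$, the first term has slope $-2/p$. By (8), the sum has slope at most $2/p$. Hence $\partial_j\Psi$ is non-increasing in every coordinate. It equals $2/p$ at $b=0$ and $0$ at $b=1$. It follows that $l(A)=\Psi(\mathbf 1_A)$ is a 2-dominated loss.

First let $d=1$, and let $D_{k,a}$ give the label vector $\pm y_{k,a}$ with a fair sign. The risk of a prediction $u$ is
$$\tfrac34-\tfrac14\langle u,y_{k,a}\rangle^2-\tfrac14\sum_zS(\langle z\odot y_{k,a},u\rangle)^2.\tag{9}$$
Taking $u=\theta_\tau$ shows that $\mathcal R^*\le\frac34-\frac{(1-\epsilon)^2}{16}\le\frac{11}{16}+\frac\epsilon8$ under $D_\tau$.

Now fix $k$ and $u$. The Gram matrix of $y_{k,1},\dots,y_{k,L}$ has norm at most 2, so $\sum_a\langle u,y_{k,a}\rangle^2\le2$. For $a\ne a'$, the factors of $z\odot y_{k,a}\odot z'\odot y_{k,a'}$ cannot all cancel, since that would require one table with both $\tau_k=a$ and $\tau_k=a'$. By (8), the last term of (9) is therefore non-zero for at most one $a$, and its magnitude is at most $1/16$. So (9) averages at least $\frac34-\epsilon$ over $a$.

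For general $d$, use a separate table for each input $i\in[d]$, with $x^j=i$ for all $j$. There are then $Kd$ positions. For $n\le\epsilon Kd$, Lemma 2 gives expected risk at least $\frac34-2\epsilon$, and hence $\mathcal E_\alpha(n)\ge\epsilon$. ∎

### 6.4 Exact empirical risk minimization

An exact minimizer of the empirical loss over $H$ is a proper learner. The next result shows that no proper learner satisfies a bound like (4), at any constant factor.

**Proposition 7.** *For every $\epsilon\in(0,\frac12]$ there is $C$ such that, for all large $p$, there are a $C$-dominated loss and classes with $|H_j|\le C$ with the following property. Every proper learner using $n\le p/C$ examples has expected risk at least $\frac14$ on some distribution with $\mathcal R^*\le3\epsilon$.*

*Proof.* Take $\lambda=4/\epsilon$, take $N$ and $\zeta$ from Lemma 3, and put $\gamma=1/(4N)$. Choose an integer $q\ge\max\{8/\gamma^2,1/\zeta\}$, and let $L=18q^2$.

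All labels are $+1$. Inputs lie in $[q]$, and $H_j$ consists of the $q$ classifiers that predict $-1$ at exactly one input. A member of $H$ is thus a word $u\in[q]^p$. Its mistakes on $x$ form the set $E(u,x)=\{j:u^j=x^j\}$.

Draw independent uniform words $x_{k,a}$ for $k\in[K]$, $a\in[L]$, and $\theta_\tau$ for $\tau\in[L]^K$. A system of $i\le3$ equalities between these words that forms a forest holds at a given coordinate with probability $q^{-i}$. By Hoeffding's inequality and a union bound, for some $K=\Omega_\epsilon(p)$ we can fix the words so that every such system holds on $(1\pm1/L)pq^{-i}$ coordinates.

Apply Lemma 3 with $m(A)=\epsilon q|A|/p$ and the sets $V_{\tau,k}=E(\theta_\tau,x_{k,\tau_k})$, each forming one block. These sets have measure at most $2\epsilon$, and their pairwise intersections have measure at most $2\epsilon/q\le\zeta$. The resulting loss is $4q$-dominated. Let $D_{k,a}$ have input $x_{k,a}$. Under $D_\tau$, the word $\theta_\tau$ has risk at most $3\epsilon$.

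Fix $k$ and $u$, and put $A_a=E(u,x_{k,a})$. Call $a$ *small* if $|A_a|<p/(2q)$. Call it *covered* if $|A_a\cap V_s|>\gamma p/q$ for some index $s$. By part 3 of Lemma 3, $l(A_a)=1$ unless $a$ is small or covered.

*Small symbols.* Let $\iota(u)\in\mathbb R^{p\times q}$ be the one-hot encoding of $u$. The Gram matrix of the vectors $\iota(x_{k,a})-\mathbf 1/q$ has diagonal entries at most $p$ and other entries of magnitude at most $p/L$. Its norm is therefore at most $2p$. The inner products of these vectors with $\iota(u)$ are $|A_a|-p/q$, so
$$\sum_a(|A_a|-p/q)^2\le2p^2.$$
Thus at most $8q^2$ symbols are small.

*Covered symbols.* We use a standard counting bound. Suppose $M$ subsets of a set of size at most $U$ each have size at least $\sigma$, and pairwise intersections at most $\sigma^2/(2U)$. By Cauchy–Schwarz, their total size $T\ge M\sigma$ satisfies $T^2\le UT+T^2/2$. Hence $M\le2U/\sigma$.

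For each covered $a$, choose a witnessing index $s(a)$ and put $O_a=A_a\cap V_{s(a)}$. For $a\ne a'$,
$$O_a\cap O_{a'}\subseteq E(x_{k,a},x_{k,a'})\cap V_{s(a)}\cap V_{s(a')}.$$
These equalities form a forest, since a triangle would require a table with both $\tau_k=a$ and $\tau_k=a'$. The intersection therefore has size at most $2p/q^2$ if $s(a)=s(a')$, and at most $2p/q^3$ otherwise.

Apply the counting bound with $\sigma=\gamma p/q$. Taking $U=2p/q$ shows that at most $4/\gamma$ symbols share an index. Taking $U=p$ shows that at most $2q/\gamma$ indices occur. So at most $8q/\gamma^2\le q^2$ symbols are covered.

Consequently $l(A_a)=1$ for at least half of the symbols. Lemma 2 with $n\le K/2$ completes the proof. ∎

## 7 Discussion & Conclusion

We have shown that one number governs the sample cost of an increasing submodular loss: its expected value on a random set of density $d/n$. The clipped Lovász hinge attains this rate with one sort per example.

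The results also put the inconsistency of the Lovász hinge in a different light. Its factor two is the smallest that any learner can guarantee, over all dominated losses, with a sample size independent of the number of labels. At such sample sizes, exact minimization of the discrete loss can be worse by an arbitrarily large factor.

The losses in Section 6 are built for the purpose, and particular losses may allow smaller factors. For $12/11\le\alpha<2$, the worst-case sample size lies between $p^cd$ and $O(pd)$. Our exponent $c$ tends to zero as $\alpha$ approaches two, and that construction uses parity classes whose complexity grows with $p$. We leave open whether $\Omega(pd)$ examples are needed throughout this range, and whether the logarithm in Corollary 2 can be removed.
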